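# Multi-Product Newsvendor Problem with Customer-driven Demand Substitution: A Randomized Rounding Proof for Known Demand

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the structure theorem of Zhang, Xie and Sarin (2021) for the multi-product newsvendor problem with substitution. Demand is known and positive, and each product has price ≥ cost ≥ salvage value. The theorem states that some optimal order gives each product either nothing or exactly its effective demand. It also states that, for every optimal order, the set of unordered products maximizes an explicit set function whose maximum is the optimal profit. The proof drops each product independently, with probability equal to the unmet fraction of its own demand, and restocks the rest. Its equality cases describe all optimal orders. The ordering rule as originally printed needs two corrections: one inequality must be strict, and the rule need not hold for every optimal order. We show that it does hold for every optimal order when price > cost > salvage value and the set function has no ties.

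*Key words:* Newsvendor Problem, Demand Substitution, Randomized Rounding, Multilinear Extension

---

## 1. Introduction

A shopper who finds one brand of coffee sold out will often buy another. A retailer may therefore profit from running short of a low-margin product, since part of its demand moves to products with higher margins. This makes the profit nonconcave in the order quantities, even when demand is known. Nevertheless, with known demand a partial shortage is never needed: it is enough to decide which products to drop and to serve the others in full. This paper proves that fact by one averaging argument.

### 1.1. Relevant Literature

Parlar and Goyal (1984) studied the problem with two substitutable products, and Netessine and Rudi (2003) analyzed the model with any number of products. The result considered here is Theorem 1 of Zhang et al. (2021). Their binary quadratic reformulation, their hardness result and their Lagrangian bound for random demand all start from it.

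The only proof known to us is in their online supplement. It shifts the variables, divides the products into three sign classes, and bounds the profit three times in succession. This leads to an auxiliary set function containing positive parts, which a separate claim then removes. We follow the revised version of their paper, which credits Olivares-Nadal (2021) with finding a typo in the ordering rule. We have not seen that working paper.

The technique used below is classical. Independent randomized rounding goes back to Raghavan and Thompson (1987). The expected value of a set function under such rounding is its multilinear extension, whose maximum over the unit cube is attained at a vertex (Rosenberg 1972; see also Boros and Hammer 2002, Calinescu et al. 2011). The step added here is that the newsvendor profit lies below this extension, evaluated at the unmet fractions of demand. No result from the literature is used in the proofs.

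### 1.2. Summary of Main Contributions

All results assume known positive demand and price ≥ cost ≥ salvage value.

- (i) We prove the theorem of Zhang et al. (2021), with its ordering rule corrected, from a single chain of inequalities. The proof needs no classification of the products, no auxiliary optimization problem and no exchange argument.
- (ii) From the same chain we read off necessary and sufficient conditions for an order to be optimal. Two examples show that the corrections to the ordering rule cannot be avoided.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The proofs of Theorem 1 and Proposition 1 are in the Supplement.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Vectors are in bold, and $\mathbb{1}\{\cdot\}$ is the indicator of an event.

## 2. Model Formulation

Product $i\in[n]$ has price $p_i$, cost $c_i$, salvage value $s_i$ and demand $D_i$. Each unit of unmet demand for product $j$ creates $\alpha_{ji}$ units of demand for product $i$. The following conditions, which are those of Zhang et al. (2021), hold throughout.

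**Assumption 1** *For all $i,j\in[n]$, $D_i$ is a positive constant, $p_i\ge c_i\ge s_i$, $\alpha_{ji}\ge0$ and $\alpha_{ii}=0$.*

The rates $\alpha_{ji}$ may exceed one. Given an order $\mathbf Q\in\mathbb R^n_+$, the effective demand of product $i$ is

$$D_i^s(\mathbf Q)=D_i+\sum_{j\in[n]}\alpha_{ji}(D_j-Q_j)_+ . \tag{1}$$

With $\bar P_i=p_i-c_i$ and $\bar S_i=p_i-s_i$, the retailer solves

$$v_D^*=\max_{\mathbf Q\in\mathbb R^n_+}\Big\{\Pi(\mathbf Q):=\sum_{i\in[n]}\bar P_iQ_i-\sum_{i\in[n]}\bar S_i\big(Q_i-D_i^s(\mathbf Q)\big)_+\Big\}. \tag{2}$$

Since $\bar S_i=\bar P_i+(c_i-s_i)$, the profit is the margin on sales less the loss on leftovers:

$$\Pi(\mathbf Q)=\sum_{i\in[n]}\bar P_i\min\{Q_i,D_i^s(\mathbf Q)\}-\sum_{i\in[n]}(c_i-s_i)\big(Q_i-D_i^s(\mathbf Q)\big)_+ . \tag{3}$$

## 3. Deterministic Demand

### 3.1. Characterization of Optimal Order Quantities and Model Reformulation

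For $\Gamma\subseteq[n]$, let $\mathbf Q^\Gamma$ be the order that drops the products in $\Gamma$ and serves the others in full, and let $f(\Gamma)$ be its total margin:

$$Q_i^\Gamma=\mathbb 1\{i\notin\Gamma\}\Big(D_i+\sum_{j\in\Gamma}\alpha_{ji}D_j\Big),\qquad f(\Gamma)=\sum_{i\in[n]}\bar P_iQ_i^\Gamma . \tag{4}$$

This $f$ is the set function of Zhang et al. (2021). For an optimal order $\mathbf Q^*$, we write $\Gamma^*=\{i\in[n]:Q_i^*=0\}$.

The idea behind the next theorem is to replace an arbitrary order by $\mathbf Q^R$ for a suitable random set $R$. The new order leaves nothing over, and on average it sells at least as much of every product.

**Theorem 1** *Under Assumption 1:*

*(i) Model (2) has an optimal solution $\mathbf Q^*$ such that, for each $j\in[n]$,*

$$Q_j^*=\begin{cases}0,&\text{if } f(\Gamma^*\setminus\{j\})<f(\Gamma^*),\\[2pt] D_j^s(\mathbf Q^*)=D_j+\sum_{i\in\Gamma^*}\alpha_{ij}D_i,&\text{otherwise;}\end{cases} \tag{5}$$

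*(ii) every optimal solution $\mathbf Q^*$ satisfies*

$$v_D^*=\max_{\Gamma\subseteq[n]}\Big\{f(\Gamma)=\sum_{j\in\Gamma}\sum_{i\in[n]\setminus\Gamma}\alpha_{ji}\bar P_iD_j+\sum_{i\in[n]\setminus\Gamma}\bar P_iD_i\Big\}=f(\Gamma^*). \tag{6}$$

*Proof:* See Section A.1 of the Supplement. □

Part (ii) is exactly the statement of Zhang et al. (2021). Part (i) differs from their printed statement in two ways: they write "≤" in (5), and they phrase the rule for an arbitrary optimal solution. Their proof concludes that a solution of this form exists, as does ours. The printed version is false on both points.

**Example 1** By (6), the weak inequality $f(\Gamma^*\setminus\{j\})\le f(\Gamma^*)$ holds for every $j$, so the printed rule always prescribes $\mathbf Q^*=\mathbf 0$. For $n=1$ and $p_1>c_1>s_1$, however, the unique optimum is $Q_1^*=D_1>0$.

**Example 2** Let $n=2$, $D_i=\bar P_i=1$ and $\bar S_i=2$ for $i=1,2$, with $\alpha_{12}=1$ and $\alpha_{21}=0$. Then $\max_\Gamma f(\Gamma)=f(\emptyset)=f(\{1\})=2$. The order $(1/2,3/2)$ earns $2$ and is therefore optimal. Its first entry is neither $0$ nor the effective demand $1$.

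### 3.2. The Set of All Optimal Order Quantities

We next determine which other orders are optimal. For an order $\mathbf Q$, denote the unmet fraction of the demand $D_i$ by

$$t_i=\frac{(D_i-Q_i)_+}{D_i}\in[0,1]. \tag{7}$$

**Proposition 1** *Under Assumption 1, an order $\mathbf Q\in\mathbb R^n_+$ is optimal if and only if*

*(a) $Q_i\le D_i^s(\mathbf Q)$ for each $i$ with $c_i>s_i$;*

*(b) $Q_i\ge(1-t_i)D_i^s(\mathbf Q)$ for each $i$ with $p_i>c_i$; and*

*(c) every $\Gamma$ with $\{i:Q_i=0\}\subseteq\Gamma\subseteq\{i:Q_i<D_i\}$ maximizes $f$.*

*Proof:* See Section A.2 of the Supplement. □

In particular, when $p_i>c_i>s_i$ for all $i$, only a tie can make an optimal order violate (5).

**Corollary 1** *Suppose in addition that $p_i>c_i>s_i$ for all $i$. Let $\mathbf Q^*$ be any optimal order such that adding a single product to $\Gamma^*$, or removing one from it, always changes the value of $f$. Then $\mathbf Q^*$ satisfies (5).*

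*Proof:* Since $\Gamma^*$ maximizes $f$ and there are no ties, the strict inequality in (5) holds exactly when $j\in\Gamma^*$. If $0<Q_j^*<D_j$ for some $j$, then $\Gamma^*\cup\{j\}$ would also maximize $f$ by (c), which is a tie. Hence $t_j=0$ for all $j\notin\Gamma^*$. For these $j$, conditions (a) and (b) together with (1) give $Q_j^*=D_j^s(\mathbf Q^*)=D_j+\sum_{i\in\Gamma^*}\alpha_{ij}D_i$. □

## 4. Concluding Remarks

With known demand, any order is matched or beaten on average by a lottery over orders that drop some products and serve the rest in full. This comparison gives the structure theorem, and its equality cases give all optimal orders. The reformulation (6), on which Zhang et al. (2021) build, is unaffected by the corrections to the ordering rule. The lottery depends on the demand vector, so the argument does not give the same structure for orders placed before a random demand is observed.

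## References

- Boros, E. and Hammer, P. L. (2002). Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123(1–3):155–225.
- Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766.
- Netessine, S. and Rudi, N. (2003). Centralized and competitive inventory models with demand substitution. *Operations Research*, 51(2):329–335.
- Olivares-Nadal, A. V. (2021). Deterministic multiproduct newsvendor problem with customer-driven demand substitution. Working paper, as cited by Zhang et al. (2021).
- Parlar, M. and Goyal, S. (1984). Optimal ordering decisions for two substitutable products with stochastic demands. *Opsearch*, 21(1):1–15.
- Raghavan, P. and Thompson, C. D. (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374.
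- Rosenberg, I. G. (1972). 0-1 optimization and non-linear programming. *Revue française d'automatique, informatique, recherche opérationnelle*, 6(V2):95–97.
- Zhang, J., Xie, W., and Sarin, S. C. (2021). Multi-product newsvendor problem with customer-driven demand substitution: a stochastic integer program perspective. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2020.0966. Revised version, with online supplement.

---

# Supplement

## A. Proofs

### A.1 Proof of Theorem 1

*Proof:* Under $\mathbf Q^\Gamma$, the unmet demand $(D_j-Q_j^\Gamma)_+$ is $D_j$ for $j\in\Gamma$ and $0$ otherwise. Hence $Q_i^\Gamma=D_i^s(\mathbf Q^\Gamma)$ for $i\notin\Gamma$, nothing is left over, and

$$\Pi(\mathbf Q^\Gamma)=f(\Gamma). \tag{8}$$

Now take any $\mathbf Q\in\mathbb R^n_+$. Form a random set $R$ by including each product $i$ independently with probability $t_i=(D_i-Q_i)_+/D_i$. Since $\alpha_{ii}=0$, the two factors of $Q_i^R$ in (4) are independent, so

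$$\mathbb E\,Q_i^R=(1-t_i)\Big(D_i+\sum_{j\in[n]}\alpha_{ji}t_jD_j\Big)=(1-t_i)D_i^s(\mathbf Q)\ \ge\ \min\{Q_i,D_i^s(\mathbf Q)\}. \tag{9}$$

The inequality holds because either $1-t_i=1$, or $1-t_i=Q_i/D_i$ and $D_i^s(\mathbf Q)\ge D_i$. By (3), (9) and $p_i\ge c_i\ge s_i$,

$$\Pi(\mathbf Q)\ \le\ \sum_{i\in[n]}\bar P_i\min\{Q_i,D_i^s(\mathbf Q)\}\ \le\ \mathbb E f(R)\ \le\ \max_{\Gamma\subseteq[n]}f(\Gamma). \tag{10}$$

Together, (8) and (10) show that $v_D^*=\max_\Gamma f(\Gamma)$ and that $\mathbf Q^\Gamma$ is optimal for every maximizer $\Gamma$ of $f$.

(i) Let $\Gamma$ be a maximizer of smallest cardinality, and put $\mathbf Q^*=\mathbf Q^\Gamma$. Then $\Gamma^*=\Gamma$ because demands are positive. By minimality, $f(\Gamma\setminus\{j\})<f(\Gamma)$ holds exactly when $j\in\Gamma$. This is (5).

(ii) For any optimal $\mathbf Q^*$, equality holds throughout (10). Thus every value that $R$ takes with positive probability maximizes $f$. One such value is $\{i:t_i=1\}=\Gamma^*$. □

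### A.2 Proof of Proposition 1

*Proof:* An order is optimal exactly when all three inequalities in (10) are equalities.

By (3), the first is an equality if and only if (a) holds.

The second is an equality if and only if (9) is tight for each $i$ with $\bar P_i>0$. Since $(1-t_i)D_i^s(\mathbf Q)\le D_i^s(\mathbf Q)$, tightness in (9) is equivalent to $Q_i\ge(1-t_i)D_i^s(\mathbf Q)$. This is (b).

The third is an equality if and only if every value that $R$ takes with positive probability maximizes $f$. These values are the sets $\Gamma$ with $\{i:t_i=1\}\subseteq\Gamma\subseteq\{i:t_i>0\}$. This is (c). □
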